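# LOWER BOUNDS FOR INEXACT GENERALIZED NEWTON METHODS WITH DECREASING NORM OF THE GRADIENT

Claude

*Autonomous unpublished manuscript*

**Abstract**

The inexact Newton methods of Eisenstat and Walker and of Pu accept a step only if it reduces both the norm of the gradient and the norm of its linear model. We show that these two tests limit the speed of convergence, however the steps are found. For every large $\kappa$ we construct a smooth strongly convex function of two variables, with condition number at most $\kappa$, and an initial point from which every sequence passing the tests needs $\Omega(\sqrt\kappa)$ steps to halve the gradient norm. If each step must also achieve a fixed fraction of the steepest descent or Cauchy decrease, a function of three variables forces $\Omega(\kappa\ln(1/\varepsilon))$ steps for a reduction by a factor $\varepsilon\le1/2$. This is the order of steepest descent. The undamped Newton method solves both examples in two steps.

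The first bound persists when both tests are relaxed to a fixed multiple $\Gamma>1$ of the initial gradient norm, and it is then sharp. We also determine the worst-case dependence of Pu's algorithm on the accuracy.

*Key words:* Inexact Newton method, Generalized Newton method, Global convergence, Merit function, Lower bound.

## 1. Introduction

Let $\mathcal F(\mu,L)$ be the class of $\mu$-strongly convex functions $f:R^n\to R$ whose gradient $g$ is $L$-Lipschitz, and put $\kappa=L/\mu$. We write $x_*$ for the minimizer and $\partial^2f(x)$ for Clarke's generalized Jacobian of $g$ [4]. Given a sequence $\{x_k\}$, let $g_k=g(x_k)$ and $s_k=x_{k+1}-x_k$.

An inexact Newton step solves the Newton equation up to a relative residual [2]. To obtain global convergence, Eisenstat and Walker [3] paired this requirement with a decrease of $\|g\|$:

$$\|g_k+V_ks_k\|\le\eta_k\|g_k\|,\qquad \|g_{k+1}\|\le[1-\theta(1-\eta_k)]\|g_k\|. \tag{1}$$

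Here $V_k\in\partial^2f(x_k)$, $\eta_k\in[0,1)$ and $\theta\in(0,1)$. Pu [1] treated functions that are not twice differentiable. His algorithm meets (1) by backtracking along a curve that mixes the Newton direction with $-g_k$, and it converges globally and superlinearly under an assumption of semismoothness type.

These results are asymptotic. We ask how much could be gained from a better curve, better forcing terms, or any other way of choosing the steps. We therefore keep only what (1) implies for all values of the parameters:

$$\|g_k+V_ks_k\|\le\|g_k\|,\qquad \|g_{k+1}\|\le\|g_k\|. \tag{2}$$

For $\Gamma\ge1$ we also consider the weaker tests

$$\|g_k+V_ks_k\|\le\Gamma\|g_0\|,\qquad \|g_{k+1}\|\le\Gamma\|g_0\|. \tag{3}$$

A step gives *sufficient decrease* with constant $\sigma\in(0,1]$ if at least one of the following inequalities holds:

$$\|g_k\|^2-\|g_{k+1}\|^2\ge\sigma\big(\|g_k\|^2-\|g(x_k-g_k/L)\|^2\big), \tag{4}$$

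$$\|g_k\|^2-\|g_{k+1}\|^2\ge\sigma\|V_kg_k\|\min\{\|s_k\|,\ \|V_kg_k\|/L^2\}. \tag{5}$$

The first compares the step with steepest descent. The second is the usual Cauchy condition of trust region methods for the equation $g=0$.

We prove two lower bounds, with absolute constants $c,C>0$.

1. For $\kappa\ge C\Gamma^2$ there is an example in $R^2$ on which every sequence satisfying (3) needs $c\sqrt\kappa/\Gamma$ steps to halve $\|g\|$.
2. For $\kappa\ge C/\sigma^2$ there is an example in $R^3$ on which every sequence satisfying (2) with sufficient decrease needs $c\sigma\kappa\ln(1/\varepsilon)$ steps to reduce $\|g\|$ by a factor $\varepsilon\le1/2$.

The orders are optimal for fixed $\Gamma>1$ and for fixed $\sigma$, respectively. The function is chosen before the method. Hence the bounds hold for randomized methods, and even for methods that know $f$ and $x_*$.

It is well known that the residual norm can force heavy damping of the Newton direction on ill-conditioned problems; see Deuflhard [5] and Bock, Kostina and Schlöder [6]. Our examples are curved valleys in that tradition, but they are convex and restrict steps in all directions. Cartis, Gould and Toint [7] proved lower bounds for classes of inexact second-order methods on nonconvex functions. On $\mathcal F(\mu,L)$, Arjevani and Shamir [8], following Nemirovsky and Yudin [9], showed that deterministic second-order methods need $\Omega(\sqrt\kappa\ln(1/\varepsilon))$ oracle calls for small $\varepsilon$. In [8] the function depends on the method and the dimension grows with $\kappa$. No such oracle bound holds in fixed dimension, where cutting plane methods need only $O(\ln(\kappa/\varepsilon))$ calls [9]. Our approach of bounding every trajectory that a safeguard permits is modelled on work on interior point methods [10]. We know of no earlier bound of this kind for the tests (1).

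We use two standard facts about $f\in\mathcal F(\mu,L)$.

**(R1)** Every $V\in\partial^2f(x)$ is symmetric with $\mu I\preceq V\preceq LI$. Moreover, $g(x+s)-g(x)=Hs$, where $H$ is a convex combination of such matrices at points of $[x,x+s]$ [4, Proposition 2.6.5].

**(R2)** Let $z_p$ solve $g(z_p)=p$, and let $D(x,p)=f(x)-f(z_p)-p^T(x-z_p)$. Then [11, Section 2.1]

$$\frac\mu2\|x-z_p\|^2\le D(x,p),\qquad \frac{\|g(x)-p\|^2}{2L}\le D(x,p)\le\frac{\|g(x)-p\|^2}{2\mu}.$$

Section 2 contains the examples and the lower bounds. Section 3 gives the matching upper bounds and states what remains open. Section 4 applies the results to particular methods, including that of [1]. All norms are Euclidean norms or the induced operator norms.

## 2. Lower Bounds for Steps with Decreasing Gradient Norms

Conditions (2)–(5) are unchanged when $f$, $\mu$ and $L$ are multiplied by the same constant. We may thus take $\mu=1/2$ and $L=2K$, where $K=\kappa/4$.

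We perturb a quadratic inside a thin cone so that its valley winds around a straight axis. The linear model then permits long steps only near the local direction of the valley, whereas the gradient norm permits them only near the axis.

**Construction 2.1.** *Write $x=(t,y)\in R\times R^{n-1}$ and $g=(f_t,f_y)$. Let $K\ge1$, $0<h\le1$ and $\omega=h\sqrt K$. Let $\Phi(\varphi,\xi)$ be a $C^\infty$ function on $R\times R^{n-1}$ that vanishes for $\|\xi\|\ge2$ and satisfies*

$$|\Phi|,\ |\Phi_\varphi|,\ \|\Phi_\xi\|,\ \|\Phi_{\varphi\xi}\|,\ \|\Phi_{\xi\xi}\|\le A,\qquad -A\le\Phi_{\varphi\varphi}\le AK. \tag{6}$$

*For a constant $b>0$ define*

$$f(t,y)=\frac12t^2+\frac K2\|y\|^2+b\,h^2t^2\,\Phi\Big(\frac{\ln t}h,\frac{Ky}{\omega t}\Big), \tag{7}$$

*where the last term is zero for $t\le0$.*

Below, $\Phi$ and its derivatives are evaluated at $\varphi=(\ln t)/h$ and $\xi=Ky/(\omega t)$, and are read as zero for $t\le0$. We write $r_+=\max\{r,0\}$.

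**Lemma 2.1.** *There is $b\in(0,1)$, depending only on $A$ and satisfying $bA\le1/2$, such that $f\in\mathcal F(1/2,2K)$, $x_*=0$, and $f$ is $C^\infty$ away from $0$. Furthermore,*

$$|f_t-t|\le h|t|/4,\qquad \|f_y-Ky\|\le\omega|t|/4, \tag{8}$$

*and, away from $0$,*

$$|f_{tt}-1-b(\Phi_{\varphi\varphi})_+|\le\frac12,\qquad \|f_{ty}\|\le\sqrt K,\qquad f_{yy}\succeq\frac K2I, \tag{9}$$

$$f_{ty}=b\sqrt K\,\big[\Phi_{\varphi\xi}+h(\Phi_\xi-\Phi_{\xi\xi}\xi)\big]. \tag{10}$$

*Proof.* Put $Y=\sqrt K\,y$ and $P=h^2t^2\Phi$, so that $\xi=Y/(ht)$. The function $P$ is supported in the cone $\|Y\|\le2ht$ and is therefore $C^\infty$ away from $0$. Differentiation gives

$$P_t=ht\,\Phi_\varphi+h^2t\,(2\Phi-\xi^T\Phi_\xi),\qquad P_Y=ht\,\Phi_\xi,$$

$$P_{tt}=\Phi_{\varphi\varphi}+O(Ah),\qquad P_{tY}=\Phi_{\varphi\xi}+h(\Phi_\xi-\Phi_{\xi\xi}\xi),\qquad P_{YY}=\Phi_{\xi\xi}.$$

The $O(Ah)$ term involves only $\xi$ and the five quantities bounded by $A$ in (6). Hence $f$ is $C^1$, $g(0)=0$, (10) holds, and (8) holds for small $b$.

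In the variables $(t,Y)$ the Hessian of $f$ is

$$I+\operatorname{diag}\big(b(\Phi_{\varphi\varphi})_+,0\big)+E,\qquad \|E\|=O(bA).$$

Choose $b$ so that $\|E\|\le1/2$ and $bA\le1/2$. Returning to $(t,y)$, we obtain (9) and

$$\tfrac12\operatorname{diag}(1,KI)\preceq\nabla^2f\preceq\operatorname{diag}\big(\tfrac32+\tfrac K2,\ \tfrac32KI\big)\preceq2KI.$$

Since $g$ is continuous at $0$, these bounds give $f\in\mathcal F(1/2,2K)$. ∎

The singularity at $0$ is easily removed. Fix a $C^\infty$ function $\zeta:R\to[0,1]$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. Given $t_->0$, replace $\Phi$ by $\zeta(\varphi-h^{-1}\ln t_-)\,\Phi$. Then (6) still holds, with $A$ multiplied by an absolute constant. The new $f$ is unchanged for $t\ge t_-$ and is $C^\infty$ everywhere. We call this *truncation at $t_-$*, and let $t_-=0$ mean no truncation.

Both choices of $\Phi$ below satisfy (6) with an absolute $A$, with or without truncation. Thus $b$ is an absolute constant. We also fix a $C^\infty$ function $\chi(\xi)\in[0,1]$ that equals $1$ for $\|\xi\|\le1$ and $0$ for $\|\xi\|\ge2$.

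**Theorem 2.1.** *There are absolute constants $c,C>0$ with the following property. If $\Gamma\ge1$ and $\kappa\ge C\Gamma^2$, there exist a $C^\infty$ function $f\in\mathcal F(\mu,L)$ on $R^2$ and a point $x_0$ such that every sequence starting at $x_0$ and satisfying (3) has*

$$\|g_k\|>\tfrac12\|g_0\|\qquad\text{for all } k\le c\sqrt\kappa/\Gamma .$$

*The undamped Newton method started at $x_0$ reaches $x_*$ in two steps.*

*Proof.* Take $\omega=4\Gamma$, so that $h=8\Gamma/\sqrt\kappa$. Choose $C$ so large that $h\le b/160$ and $K\ge6$. Define

$$a(\varphi)=\int_0^\varphi\tanh(K\cos\psi)\,d\psi,\qquad q=K(1-a'^2)=K\operatorname{sech}^2(K\cos\varphi).$$

The function $a$ is a rounded triangular wave, with $|a|\le\pi/2$, $|a'|\le1$ and $|a''|\le q\le K$. The function $q$ is even and $\pi$-periodic. Its mean $\bar q$ satisfies

$$\bar q\le\frac2\pi\int_0^\infty K\operatorname{sech}^2(2K\psi/\pi)\,d\psi=1.$$

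Let $m''=q-\bar q$ with $m(0)=m'(0)=0$. Then $m'$ is odd and $\pi$-periodic, so $m$ is $\pi$-periodic, $|m'|\le\pi$ and $|m|\le\pi^2$. Put

$$\Phi(\varphi,\xi)=\chi(\xi)\,[\xi a(\varphi)+3m(\varphi)].$$

Since $\Phi_{\varphi\varphi}=\chi\,[\xi a''+3q-3\bar q]\in[-3,5K]$, condition (6) holds. Let $f$ be given by (7), truncated at $1/4$, and let $x_0=(1,0)$. Then $g_0=(1,0)$.

We claim that

$$\|\nabla^2f(x)\,(1,0)^T\|\ge\frac b4\sqrt K\qquad\text{if } t\ge1/2\text{ and }|\xi|<1. \tag{11}$$

If $|a'|\ge1/2$, this follows from (10), which reads $f_{ty}=b\sqrt K(a'+ha)$. If $|a'|<1/2$, then $q\ge3K/4$. Hence $\Phi_{\varphi\varphi}\ge2q-3\ge K$, and (9) gives $f_{tt}\ge bK$. This proves (11).

Now let $x_k=(t,y)$ with $t\ge1/2$, let $x_{k+1}=(t',y')$, and put $\Delta=|t'-t|/t$. Both gradients have norm at most $\Gamma\le\omega t/2$. By (8),

$$K|y|\le\tfrac34\omega t,\qquad K|y'|\le\tfrac12\omega t+\tfrac14\omega t(1+\Delta).$$

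Thus (11) applies at $x_k$, and $K|y'-y|\le\omega t(2+\Delta)$. Condition (3) also gives $\|V_ks_k\|\le2\Gamma\le\omega t$. Therefore

$$\frac b4\sqrt K\,\Delta\, t\le\|V_ks_k\|+2K|y'-y|\le\omega t(5+2\Delta).$$

So $\Delta\le(4h/b)(5+2\Delta)$, which implies $\Delta\le40h/b$. By induction, the first coordinate $t_k$ of $x_k$ satisfies $t_k\ge(1-40h/b)^k\ge3/4$ for $k\le b/(160h)$. For these $k$, (8) gives $\|g_k\|\ge\frac34t_k>\frac12$.

Finally, $q$ is smallest at $0$, so at $x_0$ we have $f_{tt}=1+3bm''(0)\le1$. Also $f_{ty}(x_0)\ne0$. The first Newton iterate therefore has first coordinate

$$1-\big(f_{tt}-f_{ty}^Tf_{yy}^{-1}f_{ty}\big)^{-1}<0. \tag{12}$$

Near this iterate $f=\frac12t^2+\frac K2y^2$, so the second iterate is $0$. ∎

For the second bound we let the valley be a helix. Take $n=3$ and

$$\Phi(\varphi,\xi)=\chi(\xi)\,\xi^Ta(\varphi),\qquad a(\varphi)=(\sin\varphi,\ 1-\cos\varphi)^T. \tag{13}$$

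Here $|\Phi_{\varphi\varphi}|\le A$, so $0<f_{tt}\le2$ by (9). The next lemma shows that all permitted steps from the bottom of the valley are short.

**Lemma 2.2.** *Let $f$ be given by (7) and (13), truncated at $t_-\ge0$, with $hK\ge4$ and $\omega\le1$. Suppose that $x=(t,y)$ satisfies $t>t_-$ and*

$$\|g(x)\|^2\le(1+\omega^2/8)\,t^2. \tag{14}$$

*If the step from $x$ to $x'=(t',y')$ satisfies (2), then $|t'-t|\le C_1ht$, where $C_1=(52/b)^2$.*

*Proof.* The hypotheses give $1/K\le h\le\omega^2/4$ and $1/\sqrt K\le\omega$. Derivatives without an argument are taken at $x$. By (8) and (14),

$$\|f_y\|^2\le(\omega^2/8+h/2)t^2\le\omega^2t^2/4,\qquad K\|y\|\le\tfrac34\omega t.$$

Hence $\|\xi\|<1$, and (10) gives

$$\|f_{ty}\|=b\sqrt K\,\|a'+ha\|\ge\tfrac b2\sqrt K. \tag{15}$$

Put $\Delta=|t'-t|/t$ and $\rho=\omega+\sqrt\Delta$. We first use $\|g(x')\|\le\|g(x)\|$. Together with (8), it gives $|t'|\le\frac43\|g(x)\|\le2t$. Moreover,

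$$f_t(x')^2\ge(1-h/2)t'^2\ge(1-h/2-2\Delta)t^2,$$

so $\|f_y(x')\|^2\le(\omega^2/4+2\Delta)t^2\le4\rho^2t^2$. Applying (8) at $x'$, we obtain

$$K\|y'-y\|\le2\rho t+\tfrac12\omega t+\tfrac34\omega t\le4\rho t. \tag{16}$$

Next we use the test on the linear model. Write $\nabla^2f(x)(x'-x)=(v,w)\in R\times R^2$. By (9) and (16),

$$|v|\le2\Delta\, t+4\rho t/\sqrt K\le6\rho^2t.$$

Since $\|g(x)+(v,w)\|\le\|g(x)\|$ and $0<f_t\le\frac54t$,

$$\|f_y+w\|^2\le\|f_y\|^2+2f_t|v|\le16\rho^2t^2.$$

Thus $\|w\|\le5\rho t$. But $w=f_{ty}(t'-t)+f_{yy}(y'-y)$, so (15) and (16) yield

$$\tfrac b2\sqrt K\,\Delta\, t\le5\rho t+2K\|y'-y\|\le13\rho t.$$

It follows that $\Delta\le(26/b)(h+\sqrt{\Delta h})$. If $\Delta\ge h$, the right side is at most $(52/b)\sqrt{\Delta h}$. In either case $\Delta\le C_1h$. ∎

We now show that sufficient decrease keeps the iterates in the region (14).

**Theorem 2.2.** *There is an absolute constant $C$ with the following property. If $\sigma\in(0,1]$ and $\kappa\ge C/\sigma^2$, there exist $f\in\mathcal F(\mu,L)$ on $R^3$ and $x_0\ne x_*$ such that every sequence starting at $x_0$, whose steps satisfy (2) and at least one of (4) and (5), has*

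$$\|g_k\|\ge\frac34\exp\Big(-\frac{Ck}{\sigma\kappa}\Big)\|g_0\|\qquad\text{for all } k. \tag{17}$$

*The function is $C^\infty$ except at $x_*$. For any given $N$ it can instead be taken $C^\infty$ everywhere, with (17) valid for $k\le N$. In both cases the undamped Newton method started at $x_0$ reaches $x_*$ in two steps.*

*Proof.* Let $M=8000C_1$ and $h=M/(\sigma K)$. For large $C$ we have $\omega=M/(\sigma\sqrt K)\le1$. Note that

$$\sigma\omega^2=Mh,\qquad \omega\sqrt K=hK\ge M,\qquad C_1h\le1/4. \tag{18}$$

Let $f$ be as in Lemma 2.2, with $t_-=0$ for the first assertion and $0<t_-<(1-C_1h)^N$ for the second. Let $x_0=(1,0,0)$, so that $g_0=(1,0,0)$.

We prove by induction that $x_k$ satisfies (14) and $t_k\ge(1-C_1h)^k$, for $k\le N$ in the truncated case. This is true for $k=0$. Suppose it holds at $x_k=(t,y)$, and put

$$\Delta=|t_{k+1}-t|/t,\qquad u_k=\|g_k\|^2/t_k^2.$$

Lemma 2.2 gives $\Delta\le C_1h\le1/4$, which proves the bound on $t_{k+1}$. Since $(1-\Delta)^{-2}\le1+4\Delta$ and $\|g_{k+1}\|^2\le\frac98t^2$,

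$$u_{k+1}\le u_k+5\Delta-\frac{\|g_k\|^2-\|g_{k+1}\|^2}{t^2}. \tag{19}$$

If $u_k\le1+\omega^2/16$, then (18) and (19) give $u_{k+1}\le1+\omega^2/16+5C_1h\le1+\omega^2/8$.

Suppose instead that $u_k>1+\omega^2/16$. By (8) and (18),

$$\|f_y(x_k)\|^2\ge(\omega^2/16-h)t^2\ge\omega^2t^2/25.$$

Let $H$ be any convex combination of generalized Hessians of $f$. It inherits the last two bounds in (9). Considering the $y$-component of $Hg_k$, we find

$$\|Hg_k\|\ge\frac{K\omega t}{10}-\frac54\sqrt K\,t\ge\frac{K\omega t}{20}.$$

As $L=2K$, $\|s_k\|\ge\Delta\, t$ and $\sigma K\omega\ge\sigma Kh=M$, this implies

$$\sigma\frac{\|Hg_k\|^2}{L^2}\ge\frac{Mh\,t^2}{1600}\ge5\Delta\, t^2,\qquad \sigma\|Hg_k\|\,\|s_k\|\ge\frac{M\Delta\, t^2}{20}\ge5\Delta\, t^2. \tag{20}$$

Under (5), apply (20) with $H=V_k$. Under (4), use (R1) to write $g(x_k-g_k/L)=g_k-Hg_k/L$. Since $H^2\preceq LH$,

$$\|g_k\|^2-\|g_k-Hg_k/L\|^2\ge\|Hg_k\|^2/L^2,$$

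and (20) applies again. In both cases $\|g_k\|^2-\|g_{k+1}\|^2\ge5\Delta\, t^2$, so $u_{k+1}\le u_k$ by (19). The induction is complete.

By (8), $\|g_k\|\ge\frac34t_k\ge\frac34\exp(-2C_1hk)$. Since $h=4M/(\sigma\kappa)$, this is (17). At $x_0$ we have $f_{tt}=1$ and $f_{ty}\ne0$, so the assertion on Newton's method follows from (12) as before. ∎

## 3. Discussion of the Sharpness of the Bounds

By (R1), the step $s_k=-g_k/L$ satisfies (1) with $\eta_k=1-1/\kappa$. It also satisfies (4), and $\|g_{k+1}\|\le(1-1/\kappa)\|g_k\|$. For fixed $\sigma$, the order $\kappa\ln(1/\varepsilon)$ in Theorem 2.2 is therefore exact.

To match Theorem 2.1 we need longer steps, and these must start at points with a suitable Hessian. We choose such points backwards from $x_*$. As in Ekeland's principle [12], a derivative is controlled by minimizing a perturbed function.

**Theorem 3.1.** *Let $f\in\mathcal F(\mu,L)$ in any dimension, let $x_0\ne x_*$, and let $\Gamma\ge1$. There is a sequence $x_0,\dots,x_N=x_*$ that satisfies (3) for suitable $V_k\in\partial^2f(x_k)$, with*

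$$N\le3+2\log_2\kappa+11\sqrt\kappa\,\ln\frac{\Gamma}{\Gamma-1+1/\kappa}. \tag{21}$$

*Proof.* Scale $f$ so that $\|g_0\|=1$, and put $d(x,p)=\sqrt{2\mu D(x,p)}$. The identity

$$D(x,p)=D(x,p')+(p'-p)^T(x-z_{p'})+D(z_{p'},p)$$

and (R2) give

$$d(x,p)\le d(x,p')+\|p-p'\|. \tag{22}$$

Let $z=x_0-g_0/L$ and $p_1=g(z)$, so that $\|p_1\|\le1-1/\kappa$. Given $p_j$, set

$$\alpha_j=\min\Big\{\frac{2^{j-1}}{\kappa^2},\ \frac{\Gamma-\|p_j\|}{10\sqrt\kappa}\Big\},$$

and obtain $p_{j+1}$ by moving $p_j$ towards $0$ through the distance $\min\{\alpha_j,\|p_j\|\}$. Each entry in the definition of $\alpha_j$ at most doubles from one index to the next, so $\alpha_{j+1}\le2\alpha_j$.

If $j\ge1+2\log_2\kappa$ and $p_{j+1}\ne0$, then $\alpha_j$ equals the second entry. In that case $\Gamma-\|p_j\|$ is multiplied by $1+1/(10\sqrt\kappa)\ge\exp(1/(11\sqrt\kappa))$. This quantity stays between $\Gamma-1+1/\kappa$ and $\Gamma$. Hence the first index $N$ with $p_N=0$ satisfies (21).

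Put $x_N=x_*$. For $j=N-1,\dots,1$, let $x_j$ minimize

$$J(x)=\big[f(x_{j+1})-f(x)-g(x)^T(x_{j+1}-x)\big]+9D(x,p_j).$$

The bracket is nonnegative, so $J$ is coercive and a minimizer exists. The function $J$ is locally Lipschitz. Wherever $g$ is differentiable,

$$\nabla J(x)=-\nabla^2f(x)(x_{j+1}-x)+9(g(x)-p_j).$$

At a minimizer, zero lies in the convex hull of the limits of these gradients [4, Proposition 2.3.2 and Theorem 2.5.1]. Thus some $V_j\in\partial^2f(x_j)$ satisfies

$$V_js_j=9(g_j-p_j). \tag{23}$$

Moreover, $9D(x_j,p_j)\le J(z_{p_j})=D(x_{j+1},p_j)$. By (22),

$$3d(x_j,p_j)\le d(x_{j+1},p_{j+1})+\alpha_j.$$

Since $d(x_N,p_N)=0$, backward induction gives $d(x_j,p_j)\le\alpha_j$. Then (R2) gives $\|g_j-p_j\|\le\sqrt\kappa\,\alpha_j$. By (23), for $1\le j<N$ both $\|g_j\|$ and $\|g_j+V_js_j\|$ are at most $\|p_j\|+10\sqrt\kappa\,\alpha_j\le\Gamma$.

It remains to check the linear model at $x_0$. By (R2), $\|x_1-z\|\le\alpha_1/\mu\le1/(L\kappa)$. For every $V_0\in\partial^2f(x_0)$ we therefore have

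$$\|g_0+V_0s_0\|\le\|g_0-V_0g_0/L\|+L\|x_1-z\|\le1.\qquad∎$$

Consider the length of the shortest sequence that satisfies (3) and halves $\|g\|$. By Theorems 2.1 and 3.1, its worst case for large $\kappa$ is $\Theta(\sqrt\kappa)$ for each fixed $\Gamma>1$. It is $\Theta(\sqrt\kappa/\Gamma)$ uniformly for $2\le\Gamma\le\sqrt\kappa/\ln\kappa$. For $\Gamma=1$ the two bounds differ by a factor $O(\ln\kappa)$.

Theorem 3.1 is an existence result and uses $x_*$. It also does not produce a monotone sequence. For the tests (2) alone, without sufficient decrease, we know only that the worst-case number of steps needed to halve $\|g\|$ lies between the orders $\sqrt\kappa$ and $\kappa$.

## 4. Applications

The lower bounds apply to the following methods.

1. Theorem 2.1 with $\Gamma=1$ covers every method satisfying (1), including Algorithm 2.1 of [1] with any parameters. It also covers nonmonotone variants such as [13], which replace $\|g_k\|$ on the right sides of (1) by a maximum of earlier gradient norms.

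2. Theorem 2.2 with $\sigma=1$ covers every method that minimizes $\|g(x_k+s)\|$ over a set of steps that satisfy (2) and include $-g_k/L$. One example is the best permitted step in the plane spanned by $g_k$ and the Newton direction. Another is the best permitted step in the whole space.

3. Theorem 2.2 covers the accepted steps of trust region methods for $\|g\|^2$ that use the model $\|g_k+V_ks\|^2$, achieve a fixed fraction of the Cauchy decrease, and have a fixed positive acceptance ratio [14, Chapter 11]. Such steps satisfy (2) and (5), however the radii are chosen. Dogleg and Levenberg–Marquardt steps with this ratio test are included.

The algorithm of [1] can be much slower than Theorem 2.1 requires. We recall its form. The parameters are $\beta_0,\tau,\theta\in(0,1)$ and $0<\bar\eta_k\le\eta_{\max}<1$. The algorithm finds $\bar s_k$ with

$$\hat\eta_k:=\|g_k+V_k\bar s_k\|/\|g_k\|\le\bar\eta_k,$$

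and accepts it if (1) holds with $\eta_k=\bar\eta_k$. Otherwise it sets $\beta_k=\beta_0\min\{1,\|g_k\|\}$ and takes the first $\lambda\in\{1,\tau,\tau^2,\dots\}$ for which (1) holds with

$$s_k=-\gamma g_k+\lambda\bar s_k,\qquad \gamma=\beta_k\sqrt{\lambda/(1-\hat\eta_k)},\qquad \eta_k=1-\lambda(1-\hat\eta_k).$$

The example in the next theorem is adapted to the algorithm by prescribing Hessians at its iterates, an idea used in [7, 8].

**Theorem 4.1.** *Let $0<\varepsilon\le1/2$.*

*(a) For every $f\in\mathcal F(\mu,L)$ and every $x_0$ with $\|g_0\|\le1$, the algorithm reaches $\|g_k\|\le\varepsilon$ in $O(\varepsilon^{-2})$ iterations. The constant depends only on $\mu,L,\beta_0,\tau,\theta$ and $\eta_{\max}$.*

*(b) There exist a $C^\infty$ function $f\in\mathcal F(1/10,10)$ on $R^2$ and $x_0$ with $\|g_0\|=2\varepsilon$ such that the algorithm, with exact Newton directions, needs at least $c(\beta_0\varepsilon)^{-2}$ iterations to reach $\|g_k\|\le\varepsilon$. Here $c>0$ is absolute.*

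*Proof.* (a) We have $\|\bar s_k\|\le2\|g_k\|/\mu$. If $\mu I\preceq H\preceq LI$ and $3\kappa\lambda/\mu\le\gamma\le1/L$, then

$$\|g_k+Hs_k\|\le(1-\gamma\mu+2\kappa\lambda)\|g_k\|\le(1-\lambda)\|g_k\|. \tag{24}$$

By (R1), both tests in (1) then hold. The two bounds on $\gamma$ hold whenever $\lambda\le c_1\|g_k\|^2$, where

$$c_1=\min\{1,\ (\beta_0\mu/(3\kappa))^2,\ (1-\eta_{\max})/L^2\}.$$

So an accepted $\lambda$ is at least $\tau c_1\|g_k\|^2$. With $c_2=\theta(1-\eta_{\max})\tau c_1$, every iteration gives $\|g_{k+1}\|\le(1-c_2\|g_k\|^2)\|g_k\|$, including those that accept $\bar s_k$. Hence $\|g_k\|^{-2}$ increases by at least $2c_2$ per iteration.

(b) Let

$$G=\begin{pmatrix}1&0\\0&9\end{pmatrix},\qquad B=\begin{pmatrix}2&3\\3&5\end{pmatrix}.$$

Both spectra lie in $[0.14,9]$. First run the algorithm formally with $g(x)=Gx$ and $V_k=B$, starting from $g_0=\sqrt2\,\varepsilon(1,1)^T$. By (24), every backtracking search is finite.

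Since $B^{-1}(1,1)^T=(2,-1)^T$, we have $g_0^TGB^{-1}g_0=-\frac72\|g_0\|^2$. So there is an absolute $r\in(0,1/2)$ such that $p^TGB^{-1}p\le-\|p\|^2$ whenever $\|p-g_0\|\le r\|g_0\|$. While $g_k$ lies in this ball, a trial step $s=-\gamma g_k-\lambda B^{-1}g_k$ gives

$$g_k^Tg(x_k+s)\ge(1-9\gamma+\lambda)\|g_k\|^2.$$

The Newton step is therefore rejected, and an accepted step has $\lambda\le9\gamma=9\beta_k\sqrt\lambda$. Thus $\lambda\le81\beta_k^2$, $\gamma\le9\beta_k^2$, and

$$\|g_{k+1}-g_k\|=O(\beta_0^2\varepsilon^2)\,\|g_0\|.$$

Consequently $g_k$ stays in the ball, and $\|g_k\|>\varepsilon$, for all $k\le N:=\lfloor c(\beta_0\varepsilon)^{-2}\rfloor$.

We now realize this finite run by a function. Let $\varrho>0$ be less than half the distance between any two distinct points among its iterates and trial points. Put

$$f(x)=\tfrac12x^TGx+\tfrac12\sum_{k=0}^N(x-x_k)^T(B-G)(x-x_k)\ \zeta\Big(\delta\ln\frac{\varrho}{\|x-x_k\|}-1\Big),$$

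where $0<\delta\le1$ and the last factor is $1$ at $x=x_k$. The terms of the sum are $C^\infty$ and have disjoint supports. Direct differentiation shows that $\nabla^2f$ differs by $O(\delta)$ from a convex combination of $G$ and $B$. Hence $f\in\mathcal F(1/10,10)$ for small $\delta$. We have $g(x)=Gx$ at all iterates and trial points, and $\nabla^2f(x_k)=B$. The algorithm applied to $f$ therefore reproduces the formal run. ∎
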